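# Mixing and subsampling for smooth Gaussian fields observed at Poisson points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling theory for marked point processes assumes that the field carrying the marks is strongly mixing. A Gaussian field with analytic covariance, such as the squared exponential, never is. We ask whether the observed data can be mixing all the same. Suppose that a stationary Gaussian field on $\mathbf R^d$, with covariance $R$ and continuous spectral density $f$, is observed at the points of an independent Poisson process of intensity $\lambda$. If $\lambda$ is less than the volume of $\{f>0\}$, we prove that the absolute regularity coefficient between the data in two disjoint sets is at most $C\iint|R(x-y)|^\kappa dx\,dy$, for some $\kappa>0$. If moreover $R$ decays faster than any power, subsampling is consistent under the usual moment conditions. The threshold is sharp: we construct a field for which subsampling works at every smaller intensity and fails, for some bounded statistic, at every larger one.

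*AMS subject classifications:* primary 62M30; secondary 60G15, 60G55, 62G09.

*Keywords and phrases:* Absolute regularity, kriging, Landau density, marked point processes, random fields, subsampling.

## 1 Introduction

Consider a real stationary Gaussian random field $\{Z(s),s\in\mathbf R^d\}$ with covariance
$$R(s)=\int e^{2\pi i s\cdot\xi}f(\xi)\,d\xi ,$$
where the spectral density $f$ is continuous, and put $\Omega=\{\xi:f(\xi)>0\}$. The field is observed at the points of an independent homogeneous Poisson process $N$ of intensity $\lambda$. The data are thus a piece of the marked point process $X=\{(s,Z(s)):s\in N\}$. These assumptions hold throughout.

Politis and Sherman (2001) showed that subsampling consistently estimates the moments of a general statistic of such data, provided that $Z$ is strongly mixing. Similar conditions appear in Politis et al. (1998) and Lahiri and Zhu (2006), and Brandes et al. (2023) study how randomly sampled data inherit mixing. The condition is placed on the whole field, although almost none of the field is seen. It excludes the widely used model $R(s)=\exp(-\|s\|^2)$, for which the values in any ball determine all the others. It is natural to ask whether the data can be mixing when the field is not.

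For well separated sites the answer is familiar. On a lattice, a positive continuous spectral density gives strong mixing (Kolmogorov and Rozanov, 1960; Rosenblatt, 1985). For irregular sites with a minimal separation, a positive spectral density keeps the eigenvalues of the covariance matrices away from zero (Bachoc and Furrer, 2016), and limit theorems follow (Bachoc et al., 2020). No such bound holds at Poisson sites, which contain arbitrarily large and tight clumps. A single clump can predict an analytic field far away. Mixing inequalities are known for analytic fields themselves, but for restricted classes of events, such as the topological events of Beliaev et al. (2020).

The question is also related to the sampling of band-limited functions, where the volume of the spectrum is the critical density (Landau, 1967). Work on random sites includes the completeness results of Seip and Ulanovskii (1997) and Ghosh (2015), and the study of sampling inequalities by Bass and Gröchenig (2010). In one dimension, Tucci and Whiting (2014) showed that interpolation at $n$ random sites of exactly critical density has least singular value smaller than any power of $n$. We need a polynomial bound in the opposite direction, valid in every dimension, for spectra of arbitrary shape, and at every intensity below the critical one. We have not found such a bound in the literature, and proving it is the main technical step.

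Section 2 sets up the mixing coefficients and the estimators. Section 3 shows that, when $\lambda$ is less than the volume of $\Omega$, the data satisfy a mixing inequality, so that subsampling is valid if $R$ decays fast enough. It also shows that this bound on $\lambda$ cannot be raised. Section 4 gives examples, and Section 5 contains the proofs.

## 2 Dependence in the field and in the data

### 2.1 Mixing coefficients

We write $|x|$ for the sup-norm of a vector, $\|x\|$ for its Euclidean norm, and $|E|$ for the volume of a set. Distances are in the sup-norm. For two $\sigma$-algebras, $\alpha$ denotes the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over their events. The absolute regularity coefficient $\beta\ge\alpha$ is the total variation distance between the joint law and the product of the marginals. We write $\alpha_X(E_1,E_2)$ and $\beta_X(E_1,E_2)$ when the $\sigma$-algebras are generated by the locations and marks in $E_1$ and in $E_2$.

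Let $\alpha_Z(k;l)$ be the supremum of $\alpha$ between the restrictions of $Z$ to two translates of a compact convex set, of volume at most $l$ and at distance at least $k$. The same definition applies to a point process. Politis and Sherman (2001) assume that
$$\alpha_Z(l;l^d)\to0\quad\text{as } l\to\infty. \tag{1}$$

Suppose that $R$ is real analytic and not zero. Then $s\mapsto \mathrm{Cov}(Y,Z(s))$ is analytic for every square integrable $Y$, so the variables in any ball span the whole field (cf. Belyaev, 1959). Hence $\alpha_Z(k;l)=1/4$ for all $k,l>0$, however fast $R$ decays.

### 2.2 Regions and estimators

We use the framework of Politis and Sherman (2001). Fix a compact convex set $K\subset[0,1]^d$ with nonempty interior. The data are observed in $K_n=nK$. The subsamples are translates of $B_n=K_{\lfloor c_nn\rfloor}$, where
$$c_n\to0\quad\text{and}\quad c_nn\to\infty. \tag{2}$$

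A statistic $h$ assigns to each $m$ a measurable function $h(K_m)$ of the data in $K_m$. Its replicate $h(K_m+y)$ is the same function of the shifted data. With $I_n=\{y\in K_n:B_n+y\subset K_n\}$, the subsampling estimator of its mean is
$$\bar h(B_n)=|I_n|^{-1}\int_{I_n}h(B_n+y)\,dy .$$
For a statistic $S$ and norming constants $\tau_m$, let $t(K_m)=\tau_m(S(K_m)-ES(K_m))$. The variance estimator is
$$\hat\theta=|I_n|^{-1}\int_{I_n}\tau^2_{\lfloor c_nn\rfloor}[S(B_n+y)-\bar S(B_n)]^2dy=\overline{t^2}(B_n)-\bar t(B_n)^2 .$$

## 3 Mixing of the data and consistency of subsampling

### 3.1 Below the critical intensity

For a locally finite set $A$, define the kriging error $\sigma(x,A)\ge0$ by
$$\sigma(x,A)^2=\mathrm{Var}\big(Z(x)\mid Z(s),\,s\in A\big).$$
Our first result says that Poisson sites rarely allow very accurate prediction. The value $|\Omega|=\infty$ is permitted.

**Theorem 1:** *If $\lambda<|\Omega|$, then $E\,\sigma(0,N)^{-\kappa}<\infty$ for some $\kappa>0$. If $f$ is positive everywhere, this holds for every $\lambda$ and every $\kappa\in(0,d/2)$.*

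A polynomial tail is the best one can have. For a mean square differentiable field, $\sigma(0,N)$ is at most a multiple of the distance from $0$ to $N$, so $E\,\sigma(0,N)^{-d}=\infty$.

Theorem 1 takes the place of the missing eigenvalue bound and leads to our main inequality.

**Theorem 2:** *If $\lambda<|\Omega|$, there are $\kappa\in(0,1]$ and $C<\infty$ such that, for all disjoint Borel sets $E_1,E_2$,*
$$\beta_X(E_1,E_2)\le C\int_{E_1}\int_{E_2}|R(x-y)|^\kappa\,dx\,dy. \tag{3}$$
*If $f$ is positive everywhere, any $\kappa\in(0,1]$ with $\kappa<d/2$ may be used.*

Condition (1) can now be dropped from the theory of subsampling in each of the following cases.

**(A)** $\lambda<|\Omega|$, and $R(s)=O(|s|^{-p})$ for every $p$.

**(B)** $f$ is positive everywhere, and $R(s)=O(|s|^{-p})$ for some $p>\max(2d,4)$.

**(C)** $f$ is positive everywhere, and $\log f$ is uniformly continuous.

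**Theorem 3:** *Assume (2) and one of (A), (B), (C), and let $\delta>0$.*

*(i) If $Eh(K_m)\to\gamma$ and $\sup_mE|h(K_m)|^{2+\delta}<\infty$, then $\bar h(B_n)\to\gamma$ in $L_2$.*

*(ii) If $\mathrm{Var}\,t(K_m)\to\theta$ and $\sup_mE|t(K_m)|^{4+\delta}<\infty$, then $\hat\theta\to\theta$ in $L_2$.*

The sites may also be a dependent thinning of the Poisson process.

**Corollary 1:** *Theorem 3 remains true if $Z$ is observed only at a stationary point process $N_0\subset N$, provided that $(N_0,N)$ is independent of $Z$ and $\alpha_{N_0}(l;l^d)\to0$.*

### 3.2 Above the critical intensity

The restriction on $\lambda$ in (A) is needed, because sampling more densely can make subsampling inconsistent.

**Theorem 4:** *Let $0<\omega<\omega'<\infty$, $K=[0,1]^d$ and $c_n=n^{-1/2}$. There is a field for which $R$ is a Schwartz function, $\omega\le|\Omega|\le\omega'$, and the following holds. For every $\lambda>|\Omega|$ there is a statistic with $|h(K_m)|\le1$ and $Eh(K_m)=0$ for all $m$, such that $\bar h(B_n)$ does not tend to $0$ in probability.*

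For this field, Theorems 2 and 3 apply at every $\lambda<|\Omega|$. At every $\lambda>|\Omega|$, inequality (3) fails for all $\kappa>0$, since it would imply consistency. The reason is that a subsample with more points than the field has degrees of freedom can cancel the dominant part of the field almost exactly. This exposes faint components of very long range.

Theorem 4 does not say that subsampling fails for every field above its critical intensity. We do not treat the case $\lambda=|\Omega|$.

## 4 Some examples and practical remarks

For $R(s)=\exp(-\|s\|^2)$ we have $\Omega=\mathbf R^d$, so (A) holds at every intensity. By (3), $\beta_X(E_1,E_2)\le C|E_1|e^{-ck^2}$ for sets at distance $k$, even if $E_2$ is unbounded. For the field itself, $\alpha_Z\equiv1/4$.

The Cauchy model $R(s)=(1+\|s\|^2)^{-p}$ is also analytic, and so violates (1). For $\nu=p-d/2>0$, its spectral density is a multiple of $\|\xi\|^\nu\mathcal K_\nu(2\pi\|\xi\|)$, where $\mathcal K_\nu$ is the modified Bessel function. Hence (C) covers every integrable covariance in this family.

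If $f$ is smooth with compact support, Theorem 3 applies for all $\lambda<|\Omega|$, whatever the shape of $\Omega$.

Theorems 2 and 3 extend to marks that are measurable functions of $Z(s)$, such as lognormal or binary marks, because such data are functions of $X$. The constants in the proofs are large and are not intended as finite-sample guidance.

## 5 Technical proofs

We take $EZ=0$ and write $Q_r=[-r,r]^d$. The constants $C,c>0$ may change from line to line. They do not depend on scales that are still varying, and $C_d$ depends only on $d$. The Mecke formula and the Poincaré inequality for Poisson processes are in Last and Penrose (2017, Chs. 4 and 18).

For a nonempty compact $T\subset\mathbf R^d$, let $\mathcal B(T)$ be the space of bounded continuous functions whose Fourier transform is supported in $T$. We use the following classical facts; see Nikol'skii (1975, Ch. 3).

- The product of members of $\mathcal B(T)$ and $\mathcal B(T')$ lies in $\mathcal B(T+T')$.
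- Each $F\in\mathcal B(Q_a)$ is entire, with $|F(z)|\le\|F\|_\infty\exp(2\pi a\sum_i|\mathrm{Im}\,z_i|)$ and $\|\nabla F\|_\infty\le C_da\|F\|_\infty$. The unit ball of $\mathcal B(T)$ is compact for locally uniform convergence.
- (Paley–Wiener) An entire function lies in $\mathcal B(Q_a)$ if it is square integrable on $\mathbf R^d$ and is $O(\exp(2\pi a'\sum_i|z_i|))$ for every $a'>a$.
- (Plancherel–Pólya) For square integrable $F\in\mathcal B(T)$, $\sum_{i\in\mathbf Z^d}\max_{i+[0,1]^d}|F|^2\le C\|F\|_2^2$.

By Ingham (1934), for each $\epsilon>0$ there is $\chi\in\mathcal B(Q_\epsilon)$ with
$$\chi(0)=1,\qquad|\chi(x)|\le C\exp(-|x|^{7/8}). \tag{4}$$

Suppose that $T\subset\Omega$, and that a square integrable $F\in\mathcal B(T)$ vanishes on $N$ and has $F(0)=1$. For finitely many coefficients $a_s$, $s\in N$, we have $1=\int\hat F(\xi)(1-\sum a_se^{2\pi is\cdot\xi})d\xi$. The Cauchy–Schwarz inequality gives
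$$\sigma(0,N)^{-1}\le(\min_Tf)^{-1/2}\|F\|_2. \tag{5}$$
We will prove Theorem 1 by constructing such an $F$.

Call a point $x$ *$(T,r)$-good in $A$* if some $F\in\mathcal B(T)$ vanishes on $(A\setminus\{x\})\cap(x+Q_r)$ and satisfies $F(x)=1$ and $\|F\|_\infty\le\exp(r^{3/4})$. This property is measurable, by compactness, and it is preserved when points are deleted from $A$. Let $q(T,r,\lambda)$ be the probability that $0$ is not $(T,r)$-good in $N$. By the Mecke formula, the points of $N$ that are not good have intensity $\lambda q(T,r,\lambda)$.

Lemmas 1–4 show that $q$ is very small. The combination of Cartan's estimate with a passage between scales is borrowed from multiscale analysis; cf. Bourgain (2005). Lemmas 5–7 deal with the exceptional points and with the points near the origin.

**Lemma 1:** *Let $1\le\rho\le r$. Suppose that, on an event of probability at least $1-p$, some nonzero $F\in\mathcal B(T)$ vanishes on $N\cap Q_{2r}$ and satisfies $\|F\|_\infty\le e^\rho\max_{Q_\rho}|F|$. Then*
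$$q(T,r,\lambda)\le p+C\exp(-cr^{3/4}/\rho).$$

*Proof.* We use Cartan's estimate (Levin, 1964, Ch. I, Theorem 11). If $g$ is entire, $g(0)=1$ and $0<\eta<1$, then
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|\le2eL}|g(w)|$$
for $|z|\le L$, outside discs whose radii sum to at most $4\eta L$.

Let $x_0$ maximize $|F|$ on $Q_\rho$. For each Euclidean unit vector $u$, apply the estimate with $L=2\sqrt d\rho$ to $g(z)=F(x_0+zu)/F(x_0)$, which satisfies $\log|g(z)|\le\rho+C|z|$. Integrating in polar coordinates about $x_0$, we find that
$$|F(x)|\ge\exp\{-C_0\rho(1+\log(1/\eta))\}\|F\|_\infty$$
outside a fraction $C\eta$ of $Q_\rho$.

Take $\eta=\exp(1-r^{3/4}/(C_0\rho))$; the lemma is trivial if this is at least $1$. Every nonexceptional $x\in Q_\rho$ is then good, as $x+Q_r\subset Q_{2r}$. By stationarity, $q$ is the expected fraction of $Q_\rho$ that is not good. $\square$

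**Lemma 2:** *If $\lambda<|T|$, then $q(T,r,\lambda)\le Cr^{-2d/3}$.*

*Proof.* The square integrable members of $\mathcal B(T)$ form a Hilbert space with reproducing kernel $k_x$, and $\|k_x\|_2^2=|T|$. Let $\Pi$ project onto the functions vanishing on $N$, and set $v(x)=\|\Pi k_x\|_2^2$.

We bound the mean of $v$ by the standard count of dimension per unit volume. For $s\in N$ put $w_s=1/N(s+Q_1)$. These weights sum to at most $1$ in each unit cube, so the positive operator $\mathcal L=\sum_sw_s\langle\cdot,k_s\rangle k_s$ is bounded. Its kernel is the range of $\Pi$. For $\eta>0$ let $g_s=w_s^{1/2}(\mathcal L+\eta)^{-1/2}k_s$. Then
$$\sum_s\langle\cdot,g_s\rangle g_s=\mathcal L(\mathcal L+\eta)^{-1}\le I,$$
so $\|g_s\|_2\le1$. The construction commutes with translations, and therefore
$$E\langle\mathcal L(\mathcal L+\eta)^{-1}k_0,k_0\rangle=E\sum_{s\in N}|g_s(0)|^2=E\sum_{s\in N\cap[0,1]^d}\|g_s\|_2^2\le\lambda .$$
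Letting $\eta\downarrow0$ gives $Ev(0)\ge|T|-\lambda$.

Adding a point $x$ to $N$ lowers $\Pi$ by a projection of rank at most one. It therefore lowers $v$ by a function $u_x\ge0$ with $\int u_x\le1$. Also $Eu_x(y)=Eu_0(y-x)$. The Poincaré inequality now gives
$$\mathrm{Var}\int_{Q_\rho}v\le\lambda\int E\Big(\int_{Q_\rho}u_x\Big)^2dx\le\lambda\int E\int_{Q_\rho}u_x(y)\,dy\,dx\le\lambda|Q_\rho| .$$

Thus, except with probability $C\rho^{-d}$, some $x\in Q_\rho$ has $v(x)\ge(|T|-\lambda)/2$. The function $F=\Pi k_x$ vanishes on $N$, with $F(x)=v(x)$ and $\|F\|_\infty\le|T|$. For large $r$, Lemma 1 applies with $\rho=r^{2/3}$. $\square$

**Lemma 3:** *Given $T$ and $\epsilon>0$, the following holds for all large $r$. If every point of $A$ is $(T,r)$-good in $A$, there is a linear map $y\mapsto F_y$ from $\ell^\infty(A)$ to $\mathcal B(T+Q_\epsilon)$ with $F_y=y$ on $A$ and $\|F_y\|_\infty\le e^r\|y\|_\infty$.*

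*Proof.* Let $F^{(s)}$ be a function showing that $s$ is good, and put $G_s=F^{(s)}\chi(\cdot-s)$. The gradient bound shows that distinct points of $A$ are at least $c\exp(-r^{3/4})$ apart. So a unit cube contains at most $C\exp(dr^{3/4})$ of them, and (4) gives
$$\sum_s|G_s(x)|\le C\exp((d+1)r^{3/4})\quad\text{for all }x.$$
For $x\in A$ we have $G_x(x)=1$, and $G_s(x)=0$ if $0<|s-x|\le r$. Hence, for large $r$,
$$\sum_{s\ne x}|G_s(x)|\le Ce^{(d+1)r^{3/4}}\sum_{k\ge r-1}k^{d-1}e^{-k^{7/8}}\le\tfrac12 .$$
The equations $\sum_sa_sG_s=y$ on $A$ therefore have a unique bounded solution, with $\|a\|_\infty\le2\|y\|_\infty$. Take $F_y=\sum_sa_sG_s$. $\square$

**Lemma 4:** *If $\lambda<|T|$ and $\epsilon>0$, then $q(T+Q_\epsilon,r,\lambda)\le C\exp(-cr^{1/20})$.*

*Proof.* Let $r$ be large, $\ell=r^{1/2}$ and $\rho=r^{7/10}$. Add an independent Poisson process $N''$ to $N$, so that $N'=N\cup N''$ has intensity $\lambda'\in(\lambda,|T|)$. Call a point of $N'$ bad if it is not $(T,\ell)$-good in $N'$.

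Cover $Q_{2r}$ by at most $C\ell^d$ tiles $\ell(i+[0,1)^d)$, $i\in\mathbf Z^d$. Let $Y_i$ count the bad points in tile $i$, and put $Y_i'=\min\{1,Y_i/(2\lambda'\ell^d)\}$. By Lemma 2,
$$Ee^{Y_i'}\le1+2EY_i'\le\exp(C\ell^{-2d/3}).$$
The $Y_i'$ with $i$ in one residue class modulo $3$ are independent. Their sum exceeds $u$ with probability at most $\exp(C\ell^{d/3}-u)$.

Take $u$ to be a small multiple of $(\rho/\ell)^d=\ell^{2d/5}$, and use the Poisson tail bounds for the tile counts and for $N''(Q_\rho)$. Except with probability $C\exp(-c\ell^{2d/5})$, no $Y_i$ exceeds $2\lambda'\ell^d$, and
$$\sum_iY_i<\tfrac14(\lambda'-\lambda)|Q_\rho|,\qquad N''(Q_\rho)\ge\tfrac12(\lambda'-\lambda)|Q_\rho| .$$
On this event the good points of $N''$ in $Q_\rho$ outnumber the bad points in $Q_{2r}$.

Apply Lemma 3, at scale $\ell$, to the set of all good points. Consider only vectors $y$ supported on the good points of $N''$ in $Q_\rho$. By counting dimensions, there is such a $y$ with $\|y\|_\infty=1$ for which $F_y$ vanishes at every bad point in $Q_{2r}$. Then $F_y$ vanishes on $N\cap Q_{2r}$, $\max_{Q_\rho}|F_y|\ge1$, and $\|F_y\|_\infty\le e^\ell\le e^\rho$. Lemma 1 completes the proof. $\square$

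Say that a set is *removable with bandwidth $a$* if some $H\in\mathcal B(Q_a)$ vanishes on it and satisfies $H(0)=\|H\|_\infty=1$. Taking products and using compactness, we see that a countable union of removable sets is removable with the sum of the bandwidths, if that sum is finite.

**Lemma 5:** *If the points of $A$ are at distance at least $\Delta$ from each other and from $0$, then $A$ is removable with bandwidth $C_d/\Delta$.*

*Proof.* By scaling, let $\Delta=1$. Take a real Schwartz function $\phi$ with compactly supported Fourier transform and $\phi(0)=\|\phi\|_\infty=1$. After a dilation depending only on $d$, the sum of $|\phi(x-s)|$ over those $s\in A\cup\{0\}$ with $|x-s|\ge1/2$ is at most $1/4$, for every $x$.

A Neumann series gives real coefficients $|a_s|\le4/3$ such that $H_0=\sum a_s\phi(\cdot-s)$ equals $1$ at $0$ and vanishes on $A$. Moreover $|H_0|\le\frac43\cdot\frac54<2$. The polynomial $(3u-u^3)/2$ maps $[-2,2]$ into $[-1,1]$ and fixes $0$ and $1$, so $H=(3H_0-H_0^3)/2$ works. $\square$

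The next proof uses a recursion of the kind studied by Derrida and Retaux (2014).

**Lemma 6:** *Suppose that each cell $\Delta(i+[0,1)^d)$, $i\in\mathbf Z^d$, holds a random finite family of packets, independently of the other cells. A packet is a set of at most $M$ points of the cell, together with a weight $w\ge2^{d+2}$. Suppose that in each cell the product of the weights has mean at most $1+2^{-d}$. Then there is a subfamily of packets whose product of weights has mean at most $C_d$, such that the union of all other packets is removable with bandwidth $C_dM/\Delta$.*

*Proof.* The cubes of level $j$ are the sets $2^j\Delta(i+[0,1)^d)$. Call a cube central if its closure contains $0$. For $j=1,2,\dots$ in turn, each noncentral cube of level $j$ that still holds a packet discards one, chosen by a fixed measurable rule from its contents.

Sort the points discarded at level $j$ by their rank within the packet and by $i$ modulo $2$. This gives $2^dM$ sets, to each of which Lemma 5 applies with separation $2^j\Delta$. Summing over $j$ gives the stated bandwidth.

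For a noncentral cube $Q$ of level $j$, let $\pi_Q$ be the product of the weights left in $Q$ after step $j$. For $j\ge1$,
$$\pi_Q-1\le2^{-d-2}\Big(\prod_{Q'}\pi_{Q'}-1\Big),$$
where $Q'$ runs over the $2^d$ subcubes of level $j-1$. The factors are independent, and $e^u-1\le2u$ on $[0,1]$. By induction, $E\pi_Q\le1+2^{-d-j}$.

Space is partitioned into the central cells and the maximal noncentral cubes, with at most $4^d$ pieces at each level. So the product of the weights that are never discarded has mean at most $\prod_{j\ge0}(1+2^{-d-j})^{4^d}<\infty$. $\square$

**Lemma 7:** *Let $\vartheta\ge2^{d+2}$ and $\lambda\vartheta\Delta^d\le4^{-d-1}$. For each $\rho\ge1$ there are a random set $D_\rho\subset N\cap Q_\rho$ and an entire function $J$, vanishing on $(N\cap Q_\rho)\setminus D_\rho$, such that*
$$J(0)=1,\qquad|J(z)|\le\exp\big(C_d\Delta^{-1}\sqrt{\rho|z|}\big),\qquad E\prod_{s\in D_\rho}\big[\vartheta\,(\rho/|s|)^{d/2}\big]\le C_d. \tag{6}$$

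*Proof.* The $2^d$ orthants are independent. It suffices to treat $N\cap[0,\rho]^d$ and to multiply the resulting functions.

Map $s$ to $y=(\sqrt{\rho s_1},\dots,\sqrt{\rho s_d})$. The image is a Poisson process on $[0,\rho]^d$ with intensity $\lambda\prod_i(2y_i/\rho)\le2^d\lambda(|y|/\rho)^d$. Make each image point a packet of weight
$$\vartheta(\rho/|y|)^d=\vartheta(\rho/|s|)^{d/2}.$$
In a cell of side $\Delta$, the product of the weights has mean at most $\exp(2^d\lambda\vartheta\Delta^d)\le1+2^{-d}$. Lemma 6 yields $D_\rho$, and a function $H\in\mathcal B(Q_{C_d/\Delta})$ that removes the other image points.

The product of $H(\pm y_1,\dots,\pm y_d)$ over all choices of signs is entire and even in each variable. It therefore equals $J(y_1^2/\rho,\dots,y_d^2/\rho)$ for an entire function $J$, which has the required properties. $\square$

**Proof of Theorem 1:**

Choose a compact $T_0$ with $|T_0|>\lambda$, and $\epsilon>0$, such that $T_0+Q_{4\epsilon}\subset\Omega$. Put $T=T_0+Q_\epsilon$ and $\vartheta=2^{d+2}$. Let $r$ be a large integer. Call a point of $N$ good or bad according to whether it is $(T,r)$-good in $N$.

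*The good points.* Let $A$ consist of $0$ and the good points outside $Q_r$. Every point of $A$ is good in $A$; for $0$, use $e^{2\pi i\xi\cdot x}$ with $\xi\in T$. Lemma 3 gives $G\in\mathcal B(T_0+Q_{2\epsilon})$ that vanishes on $A\setminus\{0\}$, with $G(0)=1$ and $\|G\|_\infty\le e^r$.

*The bad points.* Divide the $Y_i$ bad points of the tile $r(i+[0,1)^d)$ into $\lceil Y_i/r^d\rceil$ packets, each of size at most $r^d$ and weight $\vartheta$. Since $Y_i$ is bounded by a Poisson variable of mean $\lambda r^d$, the Cauchy–Schwarz inequality gives
$$E\vartheta^{\lceil Y_i/r^d\rceil}\le1+CP(Y_i>0)^{1/2}\le1+C\big(r^dq(T,r,\lambda)\big)^{1/2},$$
with $C$ independent of $r$. Tiles whose indices lie in one residue class modulo $3$ are independent, and a cell of side $r^{d+1}$ contains $r^{d^2}$ tiles. By Lemma 4, if $r$ is large then Lemma 6 applies to each class, with $M=r^d$ and $\Delta=r^{d+1}$. The total bandwidth is $3^dC_d/r\le\epsilon$.

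Fix such an $r$. We obtain $H\in\mathcal B(Q_\epsilon)$, with $H(0)=\|H\|_\infty=1$, that vanishes at all bad points outside a finite set $D$. Hölder's inequality over the classes gives $Ee^{c\#D}<\infty$.

*Assembling the function.* For an integer $\rho\ge r$, take $J$ and $D_\rho$ from Lemma 7, using a fixed $\Delta$ admissible there. For $s\ne0$, let $i(s)$ be a coordinate with $|s_{i(s)}|=|s|$. On the event $\#D+\#D_\rho\le\rho$, define
$$W(z)=J(z)\,\chi(z/\rho)^\rho\prod_{s\in D_\rho\cup(D\setminus Q_\rho)}\Big(1-\frac{z_{i(s)}}{s_{i(s)}}\Big),\qquad V_\rho=\prod_{s\in D_\rho}\frac{\rho}{|s|}.$$
For real $x$ and $u=|x|/\rho$, the linear factor at $s$ is bounded by $(1+u)\max(1,\rho/|s|)$. By (4) and (6),
$$|W(x)|\le\big[C(1+u)e^{C\sqrt u-u^{7/8}}\big]^\rho V_\rho\le\big(Ce^{-\sqrt u}\big)^\rho V_\rho\le C^\rho e^{-\sqrt{|x|}}V_\rho .$$
Thus $\|W\|_2\le e^{C_1\rho}V_\rho$. Since $J$ has order at most $1/2$, the Paley–Wiener theorem gives $W\in\mathcal B(Q_\epsilon)$.

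The function $F=GHW$ lies in $\mathcal B(T_0+Q_{4\epsilon})$, equals $1$ at $0$, and vanishes on all of $N$. By (5), (6) and Markov's inequality, for every $t>0$,
$$P\big(\sigma(0,N)^{-1}>Ce^{C_1\rho+t}\big)\le P(\#D+\#D_\rho>\rho)+C_de^{-td/2}. \tag{7}$$
The first term on the right is at most $Ce^{-c\rho}$. Taking $t=\rho$ proves the first assertion.

*Positive spectral densities.* Given $\eta>0$, let $\vartheta=\max(2^{d+2},e^{d/\eta})$. Rescale space so that $\lambda\vartheta\le4^{-d-1}$. This preserves the law of $\sigma(0,N)$ and the positivity of $f$.

Repeat the last step with $G=1$, $\epsilon=1$, and $\Delta=1$ in Lemma 7. Obtain $H\in\mathcal B(Q_{C_d})$ and $D$ by applying Lemma 6, with unit cells, to all of $N$, each point being a packet of weight $\vartheta$. Now (7) holds with $C_1$ depending only on $d$, and the first term on its right is at most $C_d\vartheta^{-\rho/2}$. With $\rho=\lceil\eta t\rceil$ we get
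$$P\big(\sigma(0,N)^{-1}>Ce^{(1+C_1\eta)t}\big)\le C_de^{-td/2}.$$
As $\eta$ is arbitrary, $\sigma(0,N)^{-1}$ has finite moments of all orders below $d/2$. $\square$

**Proof of Theorem 2:**

Take $\kappa\le1$ as in Theorem 1. The coefficient $\beta$ is continuous along increasing $\sigma$-algebras, so we may assume that $E_1$ and $E_2$ are bounded.

The sets $A_j=N\cap E_j$ are independent. Therefore $\beta_X(E_1,E_2)$ is the mean of $\beta_0$, the coefficient between the Gaussian vectors $Z|_{A_1}$ and $Z|_{A_2}$ for fixed $A_1,A_2$. Let $\Gamma_1,\Gamma_2,\Gamma_{12}$ be their covariance and cross-covariance matrices. For $s\in A_j$, put $\sigma_s=\sigma(s,A_j\setminus\{s\})$, so that $(\Gamma_j^{-1})_{ss}=\sigma_s^{-2}$.

Expand $\Gamma_{12}$ into its single entries. The triangle inequality shows that the Hilbert–Schmidt norm of $\Gamma_1^{-1/2}\Gamma_{12}\Gamma_2^{-1/2}$ is at most
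$$\Sigma=\sum_{s\in A_1}\sum_{s'\in A_2}\frac{|R(s-s')|}{\sigma_s\sigma_{s'}}. \tag{8}$$
The singular values $r_i$ of this matrix are the canonical correlations. For $\Sigma<1$, the mutual information is thus
$$-\tfrac12\sum_i\log(1-r_i^2)\le-\tfrac12\log(1-\Sigma^2).$$
Pinsker's inequality gives $\beta_0\le\Sigma$ when $\Sigma\le1/2$. Hence $\beta_0\le2\Sigma^\kappa$ in all cases.

Finally use the subadditivity of $u\mapsto u^\kappa$, the Mecke formula in each $E_j$, and the inequality $\sigma(x,N\cap E_j)\ge\sigma(x,N)$. They give
$$E\Sigma^\kappa\le\lambda^2\big(E\sigma(0,N)^{-\kappa}\big)^2\int_{E_1}\int_{E_2}|R(x-y)|^\kappa dx\,dy, \tag{9}$$
which proves (3). $\square$

**Proof of Theorem 3 and Corollary 1:**

Let $\alpha_0$ be the coefficient $\alpha$ between $Z|_{A_1}$ and $Z|_{A_2}$, for fixed $A_j=N\cap E_j$. Let $\bar\alpha(l)$ be the supremum of $E\alpha_0$ over bounded sets $E_1,E_2$ at distance at least $l$, with $|E_1|\le l^d$. We first show that $\bar\alpha(l)\to0$.

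The preceding proof gives $\bar\alpha(l)\le Cl^d\int_{|x|\ge l}|R|^\kappa$. This tends to $0$ under (A). Under (B) it does so if we choose $2d/p<\kappa<\min(1,d/2)$.

Under (C), fix $\eta>0$ and put $f_*=\exp(\phi*\log f)$. Here $\phi$ is a smooth even probability density, with support so small that $|f-f_*|\le\eta f$. All derivatives of $\phi*\log f$ of positive order are bounded. So all derivatives of $f_*$ are integrable, and its Fourier transform $R_*$ decays faster than any power.

If $U_j=\sum_{s\in A_j}a_sZ(s)$ has unit variance, then $|a_s|\le1/\sigma_s$. Splitting $f=(f-f_*)+f_*$ gives $|\mathrm{Cov}(U_1,U_2)|\le\eta+\Sigma_*$, where $\Sigma_*$ is (8) with $R_*$ in the numerator. For Gaussian vectors, $\alpha_0$ is at most the supremum of these covariances (Kolmogorov and Rozanov, 1960). As in (9),
$$\bar\alpha(l)\le\eta+Cl^d\int_{|x|\ge l}|R_*|^\kappa .$$
Letting $l\to\infty$ and then $\eta\to0$ settles this case.

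Now let $l=\lfloor c_nn\rfloor$. If $|x-y|\ge2l$, the windows $B_n+x$ and $B_n+y$ are at distance at least $l$. Conditioning on $N$ shows that $\alpha_X(B_n+x,B_n+y)\le\bar\alpha(l)$. In the setting of Corollary 1, conditioning on $N_0$ gives the bound $\bar\alpha(l)+\alpha_{N_0}(l;l^d)$ instead, because deleting sites cannot increase $\alpha_0$.

By Davydov's inequality (see Doukhan, 1994), the covariance of the two replicates of $h$ is at most $C\alpha_X^{\delta/(2+\delta)}$, which tends to $0$ uniformly. The remaining pairs $(x,y)$ form a fraction $O(c_n^d)$ of $I_n\times I_n$. Hence $\mathrm{Var}\,\bar h(B_n)\to0$, while $E\bar h(B_n)=Eh(B_n)\to\gamma$. This proves (i).

Part (ii) follows as in Politis and Sherman (2001). By (i), $\overline{t^2}(B_n)\to\theta$ and $\bar t(B_n)\to0$ in $L_2$. The latter sequence is bounded in $L_{4+\delta}$, so its square also tends to $0$ in $L_2$. $\square$

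**Proof of Theorem 4:**

*The field.* Let $\psi$ be a smooth even probability density that is positive exactly on the interior of $Q_1$. Let the spectral density $f_0$ of $Z_0$ be a dilate of $\psi$ whose support has volume $\omega$. Let $W_1,W_2,\dots$ be continuous complex fields whose real and imaginary parts have spectral density $\psi$. All these real fields are centered, Gaussian and independent. Put
$$Z=\sum_{j\ge0}Z_j,\qquad Z_j(x)=b_j^{-j}\,\mathrm{Re}\{e^{2\pi i\xi_j\cdot x}W_j(x/b_j^2)\}\quad(j\ge1).$$
The frequencies $\xi_j$ and the integers $b_j\ge\max(2b_{j-1},|\xi_j|)$, with $b_0=1$, are chosen below. The spectral density of $Z_j$ is
$$f_j(\xi)=\tfrac12b_j^{2d-2j}\{\psi(b_j^2(\xi-\xi_j))+\psi(b_j^2(\xi+\xi_j))\}.$$
Every Schwartz seminorm of $f_j$ is summable in $j$, so $f$ and $R$ are Schwartz functions. If the $b_j$ grow fast enough, then $|\Omega|\le\omega'$.

Let $\omega_j\le|\Omega|$ be the volume of the support of $f_0+\dots+f_{j-1}$, which is a finite union of cubes. Let $R_{<j}$ be the corresponding covariance. Let the sequence $\delta_j$ take each of the values $1,\frac12,\frac13,\dots$ infinitely often, and put
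$$L_j=2\sqrt{(\omega'+4)/\delta_j},\qquad p_j=\frac{\delta_j}{3(\omega'+4)}.$$
At stage $j$, a *filter* for $(b,\xi)$ is a real vector $(a_s)$, indexed by $N\cap[0,b]^d$, such that
$$\Big|\sum a_se^{2\pi i\xi\cdot s}\Big|=1,\qquad\sum|a_s|\le L_j,\qquad\sum a_sa_{s'}R_{<j}(s-s')\le b^{-2j-2}. \tag{10}$$

*Existence of filters.* Write $\delta=\delta_j$, and let the intensity be $\mu=\omega_j+4\delta$. Let $Q$ be the cube centered at $0$ of volume $\mu^3/\delta^2$. We claim that for all large $b$ there is $\xi\in Q$ for which a filter exists with probability at least $p_j$.

Choose $\eta>0$ with $(1+\eta)^d\omega_j<\omega_j+\delta$, and put $b'=(1+\eta)b$. On $Q_b$, the periodization $\tilde R(x)=\sum_{k\in\mathbf Z^d}R_{<j}(x+b'k)$ differs from $R_{<j}$ by $O(b^{-p})$ for every $p$. By Poisson summation, for large $b$ it is a trigonometric polynomial with at most $(\omega_j+\delta)b^d$ terms.

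Let $m=N([0,b]^d)$, and let $V\subset\mathbf R^m$ be the kernel of the matrix $(\tilde R(s-s'))$. Then $E\dim V\ge3\delta b^d$. For $a\in V$ and large $b$, the second condition in (10) implies the third.

Let $\Pi$ be the matrix of the orthogonal projection onto $V$, and let $e_\xi=(e^{2\pi i\xi\cdot s})_s$. The average of $\|\Pi e_\xi\|^2$ over $\xi\in Q$ is
$$\dim V+\sum_{s\ne s'}\Pi_{ss'}\varphi(s-s'),$$
where $\varphi$ is the Fourier transform of the uniform density on $Q$. We have $\sum\Pi_{ss'}^2\le m$ and $\int\varphi^2=1/|Q|$. By the Cauchy–Schwarz inequality, the last sum has mean absolute value at most
$$(\mu b^d)^{1/2}(\mu^2b^d/|Q|)^{1/2}=\delta b^d .$$
So some $\xi\in Q$ has $E\|\Pi e_\xi\|^2\ge2\delta b^d$. Now $\|\Pi e_\xi\|^2\le m$ and $E[m;\,m>2\mu b^d]=o(b^d)$. For large $b$, the event
$$\{m\le2\mu b^d,\ \|\Pi e_\xi\|^2\ge\delta b^d\}$$
therefore has probability at least $\delta/(3\mu)\ge p_j$.

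On this event, the real or the imaginary part $u$ of $e_\xi$ satisfies $\|\Pi u\|^2\ge\delta b^d/2$. Put $a=\Pi u/|\langle\Pi u,e_\xi\rangle|$. Then $\|a\|\le1/\|\Pi u\|$, so $\sum|a_s|\le\sqrt m\,\|a\|\le L_j$. Thus $a$ is a filter, and the claim is proved.

Take $b_j$ large, and let $\xi_j$ be the frequency given by the claim. A filter can be extended by zeros when points are added. So its probability of existing is at least $p_j$ at every intensity above $\mu$ as well.

*The statistic.* Fix $\lambda>|\Omega|$ and an integer $k$ with $4/k\le\lambda-|\Omega|$. Consider only the stages with $\delta_j=1/k$, along which $L_j=L$ and $p_j$ are constant. On $K_{b_j}$, let $a$ be the lexicographically least filter for $(b_j,\xi_j)$, or $0$ if there is none. Set
$$g_j=\min\Big\{1,\ b_j^j\Big|\sum a_sZ(s)\Big|\Big\},\qquad h(K_{b_j})=g_j-Eg_j ,$$
and let $h=0$ on regions of all other sizes.

Let $\tilde g_j$ be defined like $g_j$, with $Z_j$ in place of $Z$. By (10), and since $\sum_{i>j}b_i^{-2i}\le2b_j^{-2j-2}$,
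$$E|g_j-\tilde g_j|\le(1+2L^2)^{1/2}/b_j\to0. \tag{11}$$
When a filter exists, $b_j^j\sum a_sZ_j(s)$ is conditionally Gaussian given $N$, with variance
$$\sum a_sa_{s'}\cos(2\pi\xi_j\cdot(s-s'))\,\hat\psi\big((s-s')/b_j^2\big)=1+O(L^2/b_j).$$
Hence there is $\gamma_0>0$ such that $Eg_j\ge4\gamma_0$ for all large $j$.

Take $n=b_j^2$, so that $B_n=K_{b_j}$. Every replicate of $\tilde g_j$ inside $K_n$ is at most $L\max_{[0,1]^d}|W_j|$. A centered Gaussian measure on a separable Banach space charges every ball about the origin. So this bound is at most $\gamma_0$ with a probability $p_0>0$ that does not depend on $j$. Together with (11), this gives
$$P\big(\bar h(B_n)\le-2\gamma_0\big)\ge p_0-o(1)$$
along these values of $n$. $\square$
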